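# Short Convergence Proofs for Low-Rank Semidefinite Programming with Robust Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust losses protect low-rank semidefinite programs from outliers, but lead to objectives that are nonconvex and nonsmooth. The SDP-RL algorithm of Yao, Yang, Hu and Kwok minimizes such objectives by inexact majorization-minimization. Its main guarantee is that, with summable tolerances, the iterates are bounded and all their limit points are critical. In this paper, we prove this by comparing function values only. The triangle inequality bounds the excess of the surrogate over the objective, and one telescoping sum then gives both conclusions. The proof needs no strong convexity, step-length estimate, directional derivative, subdifferential calculus or variational principle. It covers the $\ell_1$-loss and the nonconvex losses, from any starting point.

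## 1 Introduction

Learning tasks such as matrix completion and kernel learning ask for a positive semidefinite (PSD) matrix $Z$ that fits measurements $\operatorname{tr}(ZQ_\tau)\approx t_\tau$, $\tau=1,\dots,m$. The factorization $Z=XX^\top$, with $X\in\mathbb R^{n\times r}$, removes the PSD constraint from the resulting semidefinite program (SDP) [2]. When some measurements are corrupted, the misfit is better measured by the $\ell_1$-loss or a concave loss than by the square loss.

For these problems, Yao et al. [1] proposed SDP-RL. It is a majorization-minimization (MM) method whose $k$th subproblem is solved to a tolerance $\epsilon_k$. Their Theorem 1 ($\ell_1$-loss) and Theorem 2 (nonconvex loss) state that, for a coercive objective and $\sum_k\epsilon_k<\infty$, the iterates are bounded and every limit point is critical. Their argument uses strong convexity to show that the steps tend to zero. It then computes the subdifferentials of the objective and the surrogate, and passes to the limit in the optimality conditions of the subproblems.

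We show that all of these stages can be dropped. The proof has two parts:

- Each new iterate is compared with the previous iterate and with one fixed test point. Summing gives boundedness, and shows that every limit point minimizes its own surrogate (Lemma 1).
- The surrogate exceeds the objective only by a term of higher than first order (Propositions 1 and 2). A point that minimizes its own surrogate therefore satisfies the definition of a critical point.

No lemma of [1] and no outside convergence theorem is used. Both parts have precedents, which are credited in Section 2. The contribution is a shorter route to the theorems, rather than a new convergence principle.

**Notations.** We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|\cdot\|$ for the Frobenius norm. For a symmetric $M=\sum_i\mu_iv_iv_i^\top$ with orthonormal $v_i$, let $M_+=\sum_i\max(\mu_i,0)v_iv_i^\top$ and $\bar M=\sum_i|\mu_i|v_iv_i^\top$. Thus $M_+-M$ and $\bar M\pm M$ are PSD.

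## 2 Related Works

### 2.1 Majorization-Minimization (MM)

To minimize $f$, MM [3] repeatedly minimizes a surrogate $h(\cdot\,;X)$ built at the current point $X$. We need two properties:

- **(P1)** $h(Y;X)\ge f(Y)$ for all $X,Y$, with equality when $Y=X$.
- **(P2)** $f$ is continuous, and so is $X\mapsto h(Y;X)$ for each $Y$.

The shortest earlier argument we know is that of Razaviyayn, Hong and Luo [4, Theorem 1]. For exact MM, they use monotonicity of the objective to show that a limit point minimizes its own surrogate. Stationarity then follows from an additional hypothesis, that $f$ and $h$ have the same directional derivatives. Beck and Pan [5] obtain the same property for an inexact variant that is still a descent method, using the gap $f(X)-\min_Yh(Y;X)$.

Lemma 1 adapts these two arguments. Its conclusion is the intermediate step of [4], and it sums the gap of [5] with the minimum replaced by a single test point. Neither result applies to SDP-RL as stated, since its stopping rule allows the objective to increase. Summable errors in MM are studied for other models in [6], [7].

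### 2.2 Prox-Linear Methods

For the $\ell_1$-loss, the SDP-RL surrogate is a prox-linear model. Quadratic error bounds for such models are standard [8], [9, Lemma 3.2], and Proposition 1 is an instance. Drusvyatskiy, Ioffe and Lewis [8] derive stationarity from such bounds through Ekeland's variational principle, once the steps or model improvements are known to vanish. Drusvyatskiy and Paquette [9] work with the prox-gradient and the Moreau envelope. Both papers allow inexact subproblems, and their tools also give quantitative results that we do not pursue.

### 2.3 Robust Factorization

MM was applied to robust matrix factorization in [10], [11], and to robust SDP with exact subproblems in [12]. The analysis in [1] follows the sufficient-decrease pattern of [10], [11]. As written, it needs some repair. For example, part 1 of its Lemma 5 asserts a quadratic growth inequality for all pairs of points, which is impossible, as exchanging the two points shows.

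Table 1 lists the steps that are saved. The saving is largest over [1], [8] and [9], and smaller over [4] and [5].

*Table 1. Existing routes to stationarity.*

| analysis | subproblem error | steps not needed here |
|---|---|---|
| [1] | additive | strong convexity, vanishing steps, subdifferential formulas and their limits |
| [4] | none | monotonicity along interlaced subsequences, matching directional derivatives |
| [5] | preserves descent | semicontinuity of the optimal gap, matching directional derivatives |
| [8] | additive | Ekeland's principle, auxiliary nearby points, limiting slopes |
| [9] | additive | strong and weak convexity, prox-gradient, Moreau envelope |

## 3 SDP Learning with $\ell_1$-Loss

Let $\gamma,\lambda\ge0$, and define

$$\rho_\tau(X)=\langle X,Q_\tau X\rangle-t_\tau,\qquad g(X)=\tfrac12\langle X,(\gamma A+\lambda I)X\rangle .$$

The objective in [1] is

$$R(X)=\sum_{\tau=1}^m|\rho_\tau(X)|+g(X).\tag{1}$$

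We take $A$ and $Q_\tau$ to be symmetric, since passing to symmetric parts does not change $R$. The expansions in [1] use this tacitly, and the surrogate must be built from the symmetric parts (Appendix B.1).

### 3.1 Optimization Algorithm

Throughout, $X$ is the current point, $Y$ is a candidate, and $D=Y-X$. With $B=\sum_\tau\bar Q_\tau+\frac12(\lambda I+\gamma A_+)$, the surrogate of SDP-RL is

$$H(Y;X)=g(X)+\langle D,BD+(\gamma A+\lambda I)X\rangle+\sum_\tau\big|\rho_\tau(X)+2\langle D,Q_\tau X\rangle\big| .$$

Expanding the quadratic $g(X+D)$ shows that this equals

$$H(Y;X)=\sum_\tau U_\tau+g(Y)+W,\tag{2}$$

where

$$U_\tau=\big|\rho_\tau(X)+2\langle D,Q_\tau X\rangle\big|+\langle D,\bar Q_\tau D\rangle,\qquad W=\tfrac\gamma2\langle D,(A_+-A)D\rangle\ge0 .$$

SDP-RL obtains $X_{k+1}$ by running the alternating direction method of multipliers on $H(\cdot\,;X_k)$ until the duality gap is below $\epsilon_k$. A dual value is a lower bound on every primal value, so

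$$H(X_{k+1};X_k)\le H(Y;X_k)+\epsilon_k\qquad\text{for all }k\text{ and }Y.\tag{3}$$

This is all we use about the inner solver. We also allow any $X_1$. This matters because exact steps never leave the default start $X_1=0$ of [1].

### 3.2 Convergence Analysis

The definition and assumptions are those of [1].

**Definition 1.** A matrix $V$ is a *Fréchet subgradient* of $f$ at $X$ if $f(Y)\ge f(X)+\langle V,Y-X\rangle-o(\|Y-X\|)$ as $Y\to X$. The point $X$ is *critical* if there are points $X^j\to X$ with $f(X^j)\to f(X)$ and Fréchet subgradients $V^j\to0$ at $X^j$.

In particular, taking $X^j=X$ and $V^j=0$, the point $X$ is critical whenever

$$f(X)\le f(Y)+o(\|Y-X\|)\qquad\text{as }Y\to X.\tag{4}$$

**Assumption 1.** The objective is bounded below and tends to $\infty$ as $\|X\|\to\infty$.

**Assumption 2.** $\epsilon_k\ge0$ and $\sum_{k\ge1}\epsilon_k<\infty$.

The following Lemma contains all the analysis of the iterates. Proofs are in Appendix A.

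**Lemma 1.** *Let $f$ and $h$ satisfy (P1) and (P2), and let Assumptions 1 and 2 hold. Suppose that $h(X_{k+1};X_k)\le h(Y;X_k)+\epsilon_k$ for all $k$ and $Y$. Then $\{X_k\}$ is bounded, and every limit point $X_*$ satisfies $f(X_*)\le h(Y;X_*)$ for all $Y$.*

Next, we bound the surrogate from both sides. The lower bound is the majorization observed in [1]. The upper bound replaces the subdifferential computations.

**Proposition 1.** *Let $L$ be the largest eigenvalue of $2\sum_\tau\bar Q_\tau+\frac\gamma2(A_+-A)$. For all $X$ and $Y$,*

$$R(Y)\le H(Y;X)\le R(Y)+L\|Y-X\|^2 .$$

Together, these give Theorem 1 of [1], with an explicit global inequality at the limit points.

**Theorem 1.** *Let $R$ satisfy Assumption 1, and let $\{X_k\}$ satisfy (3) under Assumption 2. Then (i) $\{X_k\}$ is bounded, and (ii) every limit point $X_*$ is a critical point of $R$. Moreover,*

$$R(X_*)\le R(Y)+L\|Y-X_*\|^2\qquad\text{for all }Y.$$

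**Remark 1.** Criticality can also be expressed through subgradients of the $\ell_1$-loss. By Lemma 1, $X_*$ minimizes the convex function $H(\cdot\,;X_*)$. The optimality condition is $(2\sum_\tau\sigma_\tau Q_\tau+\gamma A+\lambda I)X_*=0$, for some subgradients $\sigma_\tau$ of $|\cdot|$ at $\rho_\tau(X_*)$.

## 4 SDP Learning using Nonconvex Loss

The objective is now

$$\dot R(X)=\sum_{\tau=1}^m\phi\big(|\rho_\tau(X)|\big)+g(X).$$

**Assumption 3.** $\phi$ is concave and increasing on $[0,\infty)$, with $\phi(0)=0$. Its derivative exists and is finite there (one-sided at $0$).

Differentiability is implicit in [1], whose algorithm is defined through $\phi'$. It holds for all four losses considered there: Geman, Laplace, log-sum and leaky-MCP. It cannot be omitted (Appendices B.2 and B.3).

### 4.1 Convex Surrogate

Let $s_\tau=|\rho_\tau(X)|$ and $q_\tau=\phi'(s_\tau)\ge0$. SDP-RL replaces $\phi$ by its tangent at $s_\tau$, which turns (2) into

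$$\dot H(Y;X)=\sum_\tau\big[\phi(s_\tau)+q_\tau(U_\tau-s_\tau)\big]+g(Y)+W.\tag{5}$$

The quadratic term in $D$ has matrix $\sum_\tau q_\tau\bar Q_\tau+\frac12(\lambda I+\gamma A_+)$. This is the matrix used in Algorithm 3 of [1] and defined in the proof of Proposition 4 there. (The statement of that Proposition omits the weights.) As before, the stopping rule gives

$$\dot H(X_{k+1};X_k)\le\dot H(Y;X_k)+\epsilon_k\qquad\text{for all }k\text{ and }Y.\tag{6}$$

### 4.2 Convergence Analysis

Lemma 1 is unchanged. The only new term to control is the error of the tangent.

**Proposition 2.** *Under Assumption 3, $\dot R$ and $\dot H$ satisfy (P1) and (P2). For each fixed $X$, we have $\dot H(Y;X)=\dot R(Y)+o(\|Y-X\|)$ as $Y\to X$.*

This gives Theorem 2 of [1].

**Theorem 2.** *Let $\dot R$ satisfy Assumption 1, and let $\{X_k\}$ satisfy (6) under Assumptions 2 and 3. Then (i) $\{X_k\}$ is bounded, and (ii) every limit point is a critical point of $\dot R$. In fact, $0$ is a Fréchet subgradient there.*

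## 5 Conclusion

In this paper, we derived both convergence theorems for SDP-RL from a two-sided bound on the surrogate and one telescoping sum. The argument never locates the minimizer of a subproblem and never differentiates the objective. It applies to any initialization and to any inner solver that certifies its accuracy in function value.

## Appendix A: Proof

### A.1 Lemma 1

Fix $Y$, and let $p(X)=\max\{0,\,f(X)-h(Y;X)\}$. Applying the hypothesis at $X_k$ and at $Y$, and using (P1),

$$f(X_{k+1})\le\min\{f(X_k),\,h(Y;X_k)\}+\epsilon_k=f(X_k)-p(X_k)+\epsilon_k .$$

Hence, for every $K$,

$$f(X_{K+1})+\sum_{k=1}^Kp(X_k)\le f(X_1)+\sum_{k=1}^\infty\epsilon_k<\infty .$$

As $p\ge0$, the values $f(X_k)$ are bounded above, so $\{X_k\}$ is bounded by Assumption 1. As $f$ is bounded below, $p(X_k)\to0$. By (P2), $p$ is continuous, so $p(X_*)=0$ at every limit point. That is, $f(X_*)\le h(Y;X_*)$. ∎

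### A.2 Proposition 1

Fix $\tau$, and let $b=\langle D,Q_\tau D\rangle$ and $c=\langle D,\bar Q_\tau D\rangle$. Since $\bar Q_\tau\pm Q_\tau$ are PSD, $|b|\le c$. Since $\rho_\tau(Y)=\rho_\tau(X)+2\langle D,Q_\tau X\rangle+b$, we have $U_\tau=|\rho_\tau(Y)-b|+c$. The triangle inequality gives

$$0\le U_\tau-|\rho_\tau(Y)|\le2\langle D,\bar Q_\tau D\rangle .\tag{7}$$

Sum over $\tau$ and add $W\ge0$. By (1) and (2), this yields $0\le H(Y;X)-R(Y)\le L\|D\|^2$. ∎

### A.3 Theorem 1

Proposition 1 gives (P1), and (P2) is clear from (1) and (2). By Lemma 1, $\{X_k\}$ is bounded, and every limit point satisfies

$$R(X_*)\le H(Y;X_*)\le R(Y)+L\|Y-X_*\|^2\qquad\text{for all }Y.$$

Thus (4) holds at $X_*$. ∎

### A.4 Proposition 2

Let $a_\tau=|\rho_\tau(Y)|$. By (5),

$$\dot H(Y;X)-\dot R(Y)=\Big[W+\sum_\tau q_\tau(U_\tau-a_\tau)\Big]+\sum_\tau\big[\phi(s_\tau)+\phi'(s_\tau)(a_\tau-s_\tau)-\phi(a_\tau)\big].$$

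Fix $X$. By (7), the first bracket is nonnegative and $O(\|D\|^2)$. Each remaining bracket is nonnegative by concavity, and is $o(|a_\tau-s_\tau|)$ by the definition of $\phi'$. Since $|a_\tau-s_\tau|\le|\rho_\tau(Y)-\rho_\tau(X)|=O(\|D\|)$, the whole difference is $o(\|D\|)$. It vanishes at $D=0$, so (P1) holds.

Finally, $\phi'$ is monotone and, being a derivative, has the intermediate value property. It is therefore continuous, which gives (P2). ∎

### A.5 Theorem 2

By Proposition 2 and Lemma 1, $\{X_k\}$ is bounded, and every limit point satisfies

$$\dot R(X_*)\le\dot H(Y;X_*)=\dot R(Y)+o(\|Y-X_*\|).$$

This is (4). ∎

## Appendix B: The Two Implicit Conventions

These examples are not used in the proofs. They show that symmetry and differentiability, which are left implicit in [1], cannot be removed from Theorems 1 and 2. In each, $r=1$ and Assumption 1 holds. Let $J$ be the rotation $(x_1,x_2)\mapsto(-x_2,x_1)$.

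### B.1 Unsymmetrized Data

Take $m=1$, $Q_1=J$, $t_1=1$, $A=0$ and $\lambda=2$. Then $R(X)=1+\|X\|^2$, whose only critical point is $0$. In [1], $\bar Q_1$ is formed from the symmetric part of $Q_1$, so it is $0$. If $J$ itself is kept in the linearized residual, the surrogate is

$$|2\langle Y,JX\rangle-1|+\|Y\|^2\ \ge\ 1-\|X\|^2+\|Y-JX\|^2 .$$

For $0<\|X\|^2\le\frac12$, equality holds at $Y=JX$. The exact iterates therefore rotate forever through four noncritical points.

### B.2 A Loss with a Kink

Take $n=1$, $Q_1=Q_2=1$, $(t_1,t_2)=(1,2)$, $A=0$, $\lambda=10$ and $\phi(\alpha)=\min\{3\alpha,\alpha+2\}$. For $1<x<\sqrt2$, both weights equal $3$, and

$$\dot H(x+d;x)=3|x^2-1+2xd|+3|x^2-2+2xd|+6d^2+5(x+d)^2 .$$

At $d=(1-x^2)/(2x)<0$, the subdifferential of this strictly convex function is $[22d-2x,\ (11-x^2)/x]$, which contains $0$. So the exact step is $x\mapsto(x+1/x)/2$, and the iterates decrease to $1$.

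Near $1$, however, $\dot R$ equals $7+x^2$ on the left and $3+5x^2$ on the right. Both slopes are positive, so $1$ is not critical.

### B.3 A Loss with Infinite Slope

Take $n=2$, $m=1$, $Q_1=I$, $t_1=1$, $A=\operatorname{diag}(0,1)$, $\gamma=\lambda=2$ and $\phi(\alpha)=\sqrt\alpha$. Then $g(x)=x_1^2+2x_2^2$. Let $u=(1,1)/\sqrt2$ and $X_k=(1+4^{-k})^{1/2}u$. We have

$$\dot H(X_k+D;X_k)=2^{-k-1}+2^{k-1}\big(|4^{-k}+2\langle D,X_k\rangle|+\|D\|^2\big)+g(X_k+D).$$

For every $D$, this is at least

$$g(X_k)+\langle\nabla g(X_k),D\rangle+2^{k-1}\|D\|^2\ \ge\ g(X_k)-O(2^{-k}).$$

At $D=X_{k+1}-X_k=O(4^{-k})$, it equals $g(X_k)+O(2^{-k})$. So (6) holds with summable $\epsilon_k=O(2^{-k})$, and $X_k\to u$.

The loss term is constant on circles about the origin. Hence every Fréchet subgradient $v$ of $\dot R$ at $x$ satisfies $\langle v,Jx\rangle=\langle\nabla g(x),Jx\rangle=2x_1x_2$. This tends to $1$ as $x\to u$, so $u$ is not critical.
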